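\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Cd}{\mathcal{C}^{\textup{dict}}}
\newcommand{\Cc}{\mathcal{C}^{\textup{code}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Out}{\mathtt{Out}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Sharp weight conditions for online CP-dictionary learning]
{Sharp Weight Conditions for Online Nonnegative CP-dictionary Learning}
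\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Online CP-dictionary learning fits a dictionary of rank-one tensors to a data stream by averaging surrogate losses with weights $w_t$. Lyu, Strohmeier and Needell proved that their algorithm for this problem converges almost surely to the stationary points of the expected loss for Markovian data, under hypotheses that include $\sum w_t=\infty$ and $\sum w_t^2\sqrt t<\infty$. We determine exactly which non-increasing weights give this guarantee. For finite Markov chains and arbitrary compact convex constraints, it holds if and only if $\sum w_t=\infty$ and $\sum w_t^{3/2}<\infty$. In particular, square summability is not enough. For semialgebraic constraints, such as nonnegativity with a norm bound, the second condition becomes $w_t\log t\to0$. For semialgebraic constraints and finite-valued ergodic data with no mixing assumption, it becomes $w_t=O(1/t)$. Our main construction shows that the exponent $3/2$ is necessary. It is a nonnegative rank-one problem with i.i.d.\ data and unique updates, in which sampling noise repeatedly carries the iterates uphill to non-stationary points.
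\end{abstract}

\maketitle

\section{Introduction}

Many data sets come as streams of multi-way arrays, such as color image patches, video clips, and windows of multivariate time series. A \emph{CP-dictionary} describes such a stream by a few rank-one tensors, whose linear combinations approximate the observations. When the stream is too long to store, the dictionary has to be learned online, and often from dependent samples.

Lyu, Strohmeier and Needell \cite{LSN} gave an algorithm for this task. It maintains a running average of surrogate losses, in which the sample at time $t$ enters with weight $w_t$, and it improves the loading matrices one at a time within a radius proportional to $w_t$. The weights therefore govern both how fast the algorithm forgets and how far it can move. The main theorem of \cite{LSN} gives almost sure convergence to the set of stationary points of the expected loss, for data driven by a finite Markov chain. For $w_t=t^{-\beta}$ it covers $3/4<\beta\le1$. This leaves open whether more slowly decaying weights can be used, and whether the Markov structure is needed.

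\subsection{Contribution}

We answer both questions for the unmodified algorithm. For each class of problems in the table, non-increasing weights guarantee almost sure convergence throughout the class \emph{if and only if} they satisfy $\sum w_t=\infty$ and the condition shown.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Data & Compact convex constraints & Condition & $w_t=t^{-\beta}$\\
\hline
finite Markov chain & arbitrary & $\sum w_t^{3/2}<\infty$ & $2/3<\beta\le1$\\
finite Markov chain & semialgebraic & $w_t\log t\to0$ & $0<\beta\le1$\\
finite-valued ergodic & semialgebraic & $w_t=O(1/t)$ & $\beta=1$\\
\hline
\end{tabular}
\end{center}

The first row is the setting of \cite{LSN}, so it gives the optimal weight hypothesis for their theorem. The second row includes nonnegative dictionaries and codes of bounded norm. The third shows that, for such constraints, the usual choice $w_t=1/t$ needs nothing from the data beyond the existence of limiting frequencies.

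\subsection{Approach}

The sufficiency proofs rest on one inequality that holds for every data sequence. Our Lyapunov function is the expected loss plus the gap between the surrogate and empirical losses. In one step it increases by at most $O(w_te_t+w_t^2)$, where $e_t$ is the error in the weighted empirical distribution of the data. For a Markov chain, $e_t$ is typically of order $\sqrt{w_t}$, which explains the exponent $3/2$. For semialgebraic constraints there are only finitely many stationary values, and $e_t\to0$ is enough.

The harder task is to show that increases of order $w_t^{3/2}$ can really accumulate. We build a curve of infinite length on a sphere and use its convex hull as the constraint set. The block updates then stay exactly on the curve. Along the curve, the loss forms a ratchet: a fluctuation of size $\sqrt{w_t}$ can push the iterate up one tooth, and no fluctuation can push it back. After each unit of height is gained, the curve passes through a steep descent. These descents produce non-stationary limit points.

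\subsection{Related work}

The algorithm descends from online matrix factorization \cite{MBPS}, stochastic majorization-minimization \cite{Mai}, and the Markovian analysis in \cite{LNB}. The closest later work is by Lyu \cite{Lyu}, who treats general multi-convex surrogates and gives rate bounds. To our knowledge, the earlier almost sure guarantees for the expected loss of this algorithm all require $\sum w_t^2\sqrt t<\infty$. Complexity bounds under dependent sampling are also known for other methods, including projected stochastic gradient descent \cite{AL}, incremental surrogate methods \cite{PL}, and variance-reduced conditional gradient methods \cite{Pen}.

Several of our tools come from stochastic approximation. These are the Kushner--Clark condition \cite{KC,WCK}, the Poisson equation \cite{BMP}, step sizes of order $o(1/\log t)$ \cite{Ben}, and the use of a Sard property to obtain convergence of a Lyapunov function \cite{Ben,DDKL}. Deriving the Sard property from a stratification is also standard \cite{BDLS}. See \cite{NNNM} for recent work on step size conditions other than square summability.

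Our counterexample uses Whitney's phenomenon of a function that is not constant on a connected set of critical points \cite{Whi}. The idea of climbing along such a set and returning through non-critical points appears in the work of R\'{\i}os-Zertuche \cite{RZ}, for a prescribed deterministic subgradient sequence of a Lipschitz function. In our setting the loss is a polynomial, the noise is i.i.d., and the weights are given in advance. We also use Assouad's embedding theorem \cite{Ass}, and we borrow the idea of rectifying noise by a ratchet from statistical physics \cite{Mag}.

\subsection{Organization}

Sections \ref{sec:problem} and \ref{sec:alg} recall the problem and the algorithm. Section \ref{sec:results} states the theorems and three key lemmas, and Section \ref{sec:proofs} proves them. Appendix \ref{app:general} extends the first row of the table to uniformly ergodic chains on general state spaces. Appendix \ref{app:aux} contains auxiliary lemmas.

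\subsection{Notation}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_1$ for the entrywise $\ell_1$-norm. Throughout, $(w_t)_{t\ge1}$ is a deterministic non-increasing sequence in $(0,1]$. The \emph{weight} of a set $J$ of times is $\sum_{t\in J}w_t$. We put
\[
\Pi_{s,t}=\prod_{i=s+1}^t(1-w_i),\qquad w_k^t=w_k\Pi_{k,t},\qquad\text{so that}\qquad \sum_{k=1}^tw_k^t=1-\Pi_{0,t}.
\]
The letters $c$ and $C$ denote positive constants that do not depend on $t$ and may change from line to line.

\section{Background and problem formulation}\label{sec:problem}

A dictionary is a tuple $\D=[U^{(1)},\dots,U^{(n)}]$ of loading matrices $U^{(i)}\in\C^{(i)}\subseteq\R^{I_i\times R}$. Put $\Cd=\C^{(1)}\times\dots\times\C^{(n)}$. Let $\Out(\D)\in\R^{I_1\times\dots\times I_n\times R}$ be the tensor whose $r$th slice is the outer product of the $r$th columns of the loading matrices. For a minibatch $\X\in\R^{I_1\times\dots\times I_n\times b}$, a code $H\in\Cc\subseteq\R^{R\times b}$ and a fixed $\lambda\ge0$, define
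\[
\ell(\X,\D,H)=|\X-\Out(\D)\times_{n+1}H|^2+\lambda\|H\|_1,\qquad
\ell(\X,\D)=\min_{H\in\Cc}\ell(\X,\D,H).
\]
The data are $\X_t=\varphi(Y_t)$, where $Y_t$ takes values in a finite set $\Omega$ and has target distribution $\pi$. Let $\pi_t(y)=\sum_{k\le t}w_k^t\mathbf 1(Y_k=y)$. The expected loss, the empirical loss and the sampling error are
\[
f=\sum_{y}\pi(y)\,\ell(\varphi(y),\cdot),\qquad
f_t=\sum_{y}\pi_t(y)\,\ell(\varphi(y),\cdot),\qquad
e_t=\|\pi_t-\pi\|_1 .
\]

For a function $g$ that is differentiable at $\D\in\Cd$, let
\[
G(g,\D)=\max_{\D'\in\Cd}\langle\nabla g(\D),\D-\D'\rangle\ \ge\ 0 .
\]
The point $\D$ is \emph{stationary} for $g$ if $G(g,\D)=0$. For a family of codes $\mathbf H=(H_y)_{y\in\Omega}$, put $\Phi(\D,\mathbf H)=\sum_y\pi(y)\ell(\varphi(y),\D,H_y)$. Let $\St$ be the set of all $\D\in\Cd$ for which some $\mathbf H$ satisfies
\begin{equation}\label{eq:S}
H_y\in\argmin_{H\in\Cc}\ell(\varphi(y),\D,H)\ \text{ for all }y,\qquad G(\Phi(\cdot,\mathbf H),\D)=0 .
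\end{equation}
If the codes are optimal at $\D$, then $\Phi(\cdot,\mathbf H)-f$ is nonnegative on the whole ambient space and vanishes at $\D$. So if $f$ is differentiable at $\D$, the two functions have the same gradient there. Thus \emph{when $f$ is differentiable, $\St$ is exactly the set of stationary points of $f$ in $\Cd$.}

\section{The online CP-dictionary learning algorithm}\label{sec:alg}

The following is Algorithm 1 of \cite{LSN}. Fix $c'>0$ and $\D_0\in\Cd$, and set $\hat f_0=0$. For $t=1,2,\dots$, perform three steps.
\begin{enumerate}
\item Choose $H_t\in\argmin_{H\in\Cc}\ell(\X_t,\D_{t-1},H)$.
\item Set $\hat f_t=(1-w_t)\hat f_{t-1}+w_t\,\ell(\X_t,\cdot,H_t)$.
\item For $i=1,\dots,n$ in turn, choose
\[
U_t^{(i)}\in\argmin_{U\in\C^{(i)},\ |U-U^{(i)}_{t-1}|\le c'w_t}
\hat f_t\big(U_t^{(1)},\dots,U_t^{(i-1)},U,U_{t-1}^{(i+1)},\dots,U_{t-1}^{(n)}\big).
\]
\end{enumerate}
The output is $\D_t=[U_t^{(1)},\dots,U_t^{(n)}]$. We write $h_t=\hat f_t-f_t$. By construction,
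\begin{equation}\label{eq:basic}
h_t\ge0,\qquad h_t(\D_{t-1})=(1-w_t)h_{t-1}(\D_{t-1}),\qquad|\D_t-\D_{t-1}|\le c'\sqrt n\,w_t .
\end{equation}

\section{Convergence results}\label{sec:results}

\subsection{Statement of main results}

We use two assumptions on the data and two on the constraints.
\begin{description}
\item[(A1)] $(Y_t)$ is an irreducible Markov chain on the finite set $\Omega$, with transition matrix $P$ and stationary distribution $\pi$.
\item[(A1e)] $(Y_t)$ is any process on the finite set $\Omega$ such that $t^{-1}\sum_{k\le t}\mathbf 1(Y_k=y)\to\pi(y)$ almost surely for each $y$.
\item[(A2)] The sets $\C^{(1)},\dots,\C^{(n)}$ and $\Cc$ are nonempty, compact and convex.
\item[(A2s)] (A2) holds, and these sets are semialgebraic. That is, each is a finite union of sets defined by finitely many polynomial equations and inequalities.
\end{description}
Assumption (A1e) holds for every finite-valued stationary ergodic process, and for every finite-valued function of an irreducible positive recurrent Markov chain.

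\begin{theorem}\label{thm:main}
Suppose that $\sum_tw_t=\infty$ and that one of the following holds:
\begin{description}
\item[(i)] \textup{(A1)}, \textup{(A2)}, and $\sum_tw_t^{3/2}<\infty$;
\item[(ii)] \textup{(A1)}, \textup{(A2s)}, and $w_t\log t\to0$;
\item[(iii)] \textup{(A1e)}, \textup{(A2s)}, and $\sup_ttw_t<\infty$.
\end{description}
Then, almost surely, every output of the algorithm has the following property:
\begin{equation}\label{eq:C}
f(\D_t),\ f_t(\D_t),\ \hat f_t(\D_t)\text{ converge to a common limit, and }\dist(\D_t,\St)\to0.\tag{C}
\end{equation}
\end{theorem}

Case (i) contains \cite[Thm.~4.1]{LSN}. That theorem assumes $\sum w_t^2\sqrt t<\infty$, and also $w_{t+1}^{-1}-w_t^{-1}\le1$ for large $t$. The latter gives $w_t\ge c/t$, and hence $w_t^{3/2}\le Cw_t^2\sqrt t$. Its assertion about expectations follows from \eqref{eq:C} by bounded convergence. Its assertion about stationary points assumes that $f$ is smooth, in which case $\St$ is the stationary set.

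None of the weight conditions can be weakened.

\begin{theorem}\label{thm:sharp}
Fix $c'>0$, $\delta>0$, non-increasing weights $(w_t)$, and one of the three cases of Theorem \ref{thm:main}. Suppose that $\sum_tw_t<\infty$, or that the weight condition of that case fails. Then there are a problem satisfying the data and constraint assumptions of that case, and an initial dictionary, such that:
\begin{description}
\item[(a)] the data, dictionaries and codes are nonnegative, $f$ is a polynomial, and every minimizer in the algorithm is unique;
\item[(b)] with probability at least $1-\delta$, some limit point of $(\D_t)$ is not stationary for $f$.
\end{description}
In cases \textup{(i)} and \textup{(ii)} the data can be taken i.i.d. In case \textup{(iii)} they can be taken to be a function of a stationary, irreducible, aperiodic Markov chain on a countable set.
\end{theorem}

The problem in Theorem \ref{thm:sharp} may depend on the weight sequence. We do not settle the remaining combination, (A1e) with (A2).

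\subsection{Key lemmas and overview of the proofs}

The first lemma involves no probability. It reduces Theorem \ref{thm:main} to estimates on $e_t$, a quantity that does not depend on the iterates.

\begin{lemma}[Pathwise convergence]\label{lem:path}
Assume \textup{(A2)}, $w_t\to0$ and $\sum w_t=\infty$. Let $(Y_t)$ be any sequence in $\Omega$, and let $\pi$ be any probability distribution on $\Omega$. Then \eqref{eq:C} holds if either
\begin{description}
\item[(a)] $\sum_tw_t(e_t+w_t)<\infty$, or
\item[(b)] \textup{(A2s)} holds and $e_t\to0$.
\end{description}
\end{lemma}

The second lemma supplies these estimates.

\begin{lemma}[Weighted frequencies]\label{lem:lln}
Assume $\sum w_t=\infty$. Almost surely, $\sum_tw_te_t<\infty$ in case \textup{(i)} of Theorem \ref{thm:main}, and $e_t\to0$ in cases \textup{(ii)} and \textup{(iii)}.
\end{lemma}

In cases (ii) and (iii), necessity comes from long runs of identical samples, and a scalar example suffices. Case (i) needs a different mechanism, because there the algorithm must fail even for weights with $e_t\to0$.

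\begin{lemma}[Ratchet]\label{lem:ratchet}
Let $c',\delta>0$, and assume $w_t\to0$ and $\sum w_t^{3/2}=\infty$. Then \textup{(a)} and \textup{(b)} of Theorem \ref{thm:sharp} hold for a problem satisfying \textup{(A2)}, with $n=2$, $R=b=1$, and i.i.d.\ data taking two values.
\end{lemma}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Deterministic analysis}

Assume (A2). The functions $\ell(\varphi(y),\cdot,H)$, for $y\in\Omega$ and $H\in\Cc$, are polynomials of bounded degree with bounded coefficients. Hence $\hat f_t$ and its first two derivatives are bounded on $\Cd$, uniformly in $t$, and $|\nabla\hat f_t-\nabla\hat f_{t-1}|\le Cw_t$ there. Taking minima over $H$, we see that the functions $\ell(\varphi(y),\cdot)$ are bounded and Lipschitz on $\Cd$. Consequently $f-f_t$ is bounded by $Ce_t$ and is $Ce_t$-Lipschitz.

Put $a=c'/(c'+\diam\Cd)$ and define
\[
V_t=f(\D_t)+h_t(\D_t),\qquad E_t=h_t(\D_t)+a\,G(\hat f_t,\D_t).
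\]
Both are nonnegative. The bounds above and \eqref{eq:basic} give
\begin{equation}\label{eq:slow}
|V_t-V_{t-1}|+|E_t-E_{t-1}|\le Cw_t,\qquad|e_t-e_{t-1}|\le2w_t .
\end{equation}

\begin{prop}\label{prop:descent}
For all $t\ge1$,
\begin{align}
\hat f_t(\D_t)-\hat f_t(\D_{t-1})&\le-aw_t\,G(\hat f_{t-1},\D_{t-1})+Cw_t^2,\label{eq:sweep}\\
V_t-V_{t-1}&\le-w_tE_{t-1}+Cw_t(e_t+w_t).\label{eq:lyap}
\end{align}
\end{prop}

\begin{proof}
Let $[U_*^{(1)},\dots,U_*^{(n)}]$ attain the maximum defining $G(\hat f_{t-1},\D_{t-1})$. The matrix $U_{t-1}^{(i)}+aw_t(U_*^{(i)}-U_{t-1}^{(i)})$ is feasible for the $i$th update. At the tuple from which that update starts, the gradient of $\hat f_t$ differs from $\nabla\hat f_{t-1}(\D_{t-1})$ by $O(w_t)$. By Taylor's theorem, the change in $\hat f_t$ during the update is at most
\[
aw_t\big\langle\nabla_i\hat f_{t-1}(\D_{t-1}),\,U_*^{(i)}-U_{t-1}^{(i)}\big\rangle+Cw_t^2 .
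\]
Summing over $i$ gives \eqref{eq:sweep}. Next, by \eqref{eq:basic},
\[
V_t-V_{t-1}=(f+h_t)(\D_t)-(f+h_t)(\D_{t-1})-w_th_{t-1}(\D_{t-1}).
\]
Write $f+h_t=\hat f_t+(f-f_t)$. Applying \eqref{eq:sweep} to the first term and the Lipschitz bound to the second gives \eqref{eq:lyap}.
\end{proof}

\begin{prop}\label{prop:limit}
If $e_t\to0$, $E_t\to0$ and $\D_t\to\D$ along some subsequence, then $\D\in\St$, and $V_t\to f(\D)$ along that subsequence.
\end{prop}

\begin{proof}
The second claim holds because $0\le h_t(\D_t)\le E_t$. For the first, consider the measures $\mu_t=\sum_{k\le t}w_k^t\delta_{(Y_k,H_k)}$ on the compact set $\Omega\times\Cc$. Along a further subsequence they converge weakly to a measure $\mu$, whose first marginal is $\pi$. Put $\hat f=\int\ell(\varphi(y),\cdot,H)\,d\mu(y,H)$. Since $E_t\to0$,
\[
\int\big[\ell(\varphi(y),\D,H)-\ell(\varphi(y),\D)\big]\,d\mu(y,H)=0,\qquad G(\hat f,\D)=0 .
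\]
So whenever $\pi(y)>0$, the conditional law of $H$ given $y$ is supported on the compact convex set of optimal codes. Let $H_y$ be its mean, which is again optimal. If $\pi(y)=0$, let $H_y$ be any optimal code.

By strict convexity of $|\cdot|^2$, all optimal codes for $y$ have the same residual $\varphi(y)-\Out(\D)\times_{n+1}H$. The gradient $\nabla_\D\ell(\varphi(y),\D,H)$ is bilinear in this residual and $H$, so it is affine in $H$ on the set of optimal codes. Therefore $\nabla\hat f(\D)=\nabla_\D\Phi(\D,\mathbf H)$, and \eqref{eq:S} holds.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:path}}]
We first show that, in both cases, $e_t\to0$ and $V_t$ converges. In case (a), $e_t\to0$ by \eqref{eq:slow} and Lemma \ref{lem:window}. Moreover, $V_t$ is nonnegative and has summable positive increments by \eqref{eq:lyap}, so it converges.

In case (b), suppose that the bounded sequence $V_t$ does not converge. The set $f(\St)$ is finite by Lemma \ref{lem:sard}, so we may choose $v\notin f(\St)$ with $\liminf V_t<v<\limsup V_t$. There are infinitely many $t$ with $V_{t-1}\le v<V_t$. Along these times, $V_{t-1}\to v$ by \eqref{eq:slow}, and $E_{t-1}\le C(e_t+w_t)\to0$ by \eqref{eq:lyap}. Compactness and Proposition \ref{prop:limit} give $v\in f(\St)$, a contradiction.

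Next we show that $E_t\to0$. Otherwise, Lemma \ref{lem:window} gives $\eps,\eps'>0$ and arbitrarily late intervals $(s,s']$ of weight at least $\eps'$ on which $E_{t-1}\ge\eps$. For large $s$, \eqref{eq:lyap} then yields $V_{s'}-V_s\le-\eps\eps'/2$. This contradicts the convergence of $V_t$.

Now $h_t(\D_t)\to0$ and $|f(\D_t)-f_t(\D_t)|\le Ce_t\to0$, so all three losses tend to $\lim V_t$. By Proposition \ref{prop:limit}, every limit point of $(\D_t)$ lies in $\St$. Since $\Cd$ is compact, $\dist(\D_t,\St)\to0$.
\end{proof}

\subsection{Stochastic analysis}

Monotone weights can drop abruptly, and then $e_t$ need not be of order $\sqrt{w_t}$. We use the following majorant instead.

\begin{prop}\label{prop:rho}
Let $\rho_1=1$ and $\rho_t=(1-w_t)\rho_{t-1}+w_t^{3/2}$ for $t\ge2$. Then $(\rho_t)$ is non-increasing and, with the convention $w_0^t=0$,
\[
\Pi_{0,t}\le\rho_t,\qquad\sum_{k=1}^t(w_k^t)^2\le\rho_t^2,\qquad\sum_{k=1}^t(w_k^t-w_{k-1}^t)^+\le\rho_t,\qquad
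\sum_{t\ge2}w_t\rho_{t-1}\le1+\sum_{t\ge2}w_t^{3/2}.
\]
\end{prop}

\begin{proof}
By induction, $\sqrt{w_t}\le\rho_t\le\rho_{t-1}$. It follows that
\[
\rho_t^2\ge(1-w_t)^2\rho_{t-1}^2+2(1-w_t)w_t^2+w_t^3\ge(1-w_t)^2\rho_{t-1}^2+w_t^2,
\]
which gives the second bound by induction. For $k\ge2$, monotonicity gives
\[
w_k^t-w_{k-1}^t=\Pi_{k,t}\big(w_k-w_{k-1}(1-w_k)\big)\le\Pi_{k,t}w_k^2 .
\]
The first and third bounds now follow from $\rho_t=\Pi_{1,t}+\sum_{k=2}^t\Pi_{k,t}w_k^{3/2}$. For the last, sum the identity $w_t\rho_{t-1}=\rho_{t-1}-\rho_t+w_t^{3/2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:lln}}]
Fix $y\in\Omega$. Put $g=\mathbf 1_{\{y\}}-\pi(y)$ and $\xi_t=\sum_{k\le t}w_k^tg(Y_k)$. Then $\pi_t(y)-\pi(y)=\xi_t-\Pi_{0,t}\pi(y)$, and $\Pi_{0,t}\to0$. Under (A1), the range of $I-P$ consists of the functions with $\pi$-mean zero, so Lemma \ref{lem:poisson} applies to $g$.

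In case (i), use that lemma with coefficients $w_k^t$. By orthogonality of martingale differences and Proposition \ref{prop:rho}, $\E|\xi_t|\le C\rho_t$. Thus $\E e_t\le C\rho_t$, and $\E\sum_tw_te_t<\infty$.

For the other two cases, let $\Gamma_s$ be the maximum of $|\sum_{s<k\le t}w_kg(Y_k)|$ over all intervals $(s,t]$ of weight at most $2$. It suffices to prove that $\Gamma_s\to0$. Indeed, for large $t$ we can choose $s$ so that $(s,t]$ has weight in $[1,2]$, and then $s\to\infty$ as $t\to\infty$. Since $\Pi_{k,t}\in[0,1]$ is monotone in $k$, summation by parts gives $|\xi_t|\le e^{-1}|\xi_s|+2\Gamma_s$. As $|\xi_t|\le1$, this forces $\limsup|\xi_t|=0$.

In case (ii), use Lemma \ref{lem:poisson} with coefficients $w_k$. The remainder is at most $Cw_s$, and the squared coefficients sum to at most $2w_s$. The maximal Azuma--Hoeffding inequality gives
\[
\mathbb P(\Gamma_s>\eps+Cw_s)\le2\exp(-c\eps^2/w_s).
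\]
This is summable in $s$ for every $\eps>0$, because $w_s\log s\to0$. By the Borel--Cantelli lemma, $\Gamma_s\to0$ almost surely.

In case (iii), $\theta_s:=\sup_{k\ge s}k^{-1}|\sum_{i\le k}g(Y_i)|\to0$ almost surely. Summation by parts gives
\[
\Big|\sum_{s<k\le t}w_kg(Y_k)\Big|\le\theta_s\Big(sw_{s+1}+tw_t+\sum_{s<k<t}k(w_k-w_{k+1})\Big)
=\theta_s\Big(2sw_{s+1}+\sum_{s<k\le t}w_k\Big).
\]
Hence $\Gamma_s\le C\theta_s\to0$.
\end{proof}

\subsection{Confining the iterates to a curve}\label{sec:curve}

We turn to Lemma \ref{lem:ratchet}. Fix, once and for all, three smooth functions:
\begin{itemize}
\item $\alpha:\R\to\R$ has period $1$, with $\alpha'>0$ on $(-0.2,0.2)$, $\alpha'<0$ on $(0.3,0.7)$, and $\alpha'=0$ on $[0.2,0.3]\cup[0.7,0.8]$;
\item $\omega:[0,1]\to\R$ equals $0$ near $0$ and $1$ near $1$, with $\omega'\le0$ on $[0.1,1]$ and $\omega'<0$ on $[0.1,0.9]$;
\item $\chi:[0,1]\to[0,1]$ is non-decreasing, equals $0$ near $0$ and $1$ on $[1/2,1]$, and has $\chi'\ge1$ on $[0.2,0.3]$.
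\end{itemize}
The function $\alpha$ will couple the iterate to the noise, $\omega$ is the shape of one tooth, and $\chi$ is the shape of a descent.

Call a non-increasing sequence $(\eps_m)_{m\ge0}$ \emph{admissible} if $\sum_m\eps_m=\infty$, each term has the form $2^{-j}$ with $j\ge2$, and the value $2^{-j}$ occurs at most $2^{j-2}$ times. For such a sequence, put
\[
\sigma_m=\sum_{k<m}\eps_k,\qquad\iota_m=\lfloor\sigma_{m+1}\rfloor-\lfloor\sigma_m\rfloor\in\{0,1\}.
\]
We call $m$ a \emph{drop} if $\iota_m=1$. There are infinitely many drops. If $m'$ and $m'+l$ are consecutive drops, then $\sigma_{m'+l+1}-\sigma_{m'}>1$, so
\begin{equation}\label{eq:spacing}
(l+1)\eps_{m'}>1,\qquad\text{and in particular }l\ge4 .
\end{equation}
Define a smooth bounded function $\psi$ on $[0,\infty)$ by
\begin{equation}\label{eq:psi}
\psi(m+\theta)=\sigma_m-\lfloor\sigma_m\rfloor+\eps_m\omega(\theta)-\iota_m\chi(\theta),\qquad m\in\Z_{\ge0},\ \theta\in[0,1].
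\end{equation}
Up to scaling and an additive constant, $\psi$ will be the expected loss along the curve.

In this subsection and the next, a constant is \emph{absolute} if it does not depend on the admissible sequence, the weights, or $c'$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

\begin{prop}\label{prop:curve}
There is an absolute integer $d$ with the following property. For every admissible sequence, there are a smooth curve $\gamma:[0,\infty)\to\R^d_{\ge0}$ and vectors $\mathbf x_\pm\in\R^d_{\ge0}$ such that:
\begin{description}
\item[(i)] $|\gamma|=1$, $|\gamma'|\asymp1$, $|\gamma''|\lesssim1$, and $|\gamma(s')-\gamma(s)|\gtrsim\dist(s'-s,\Z)$;
\item[(ii)] $|\mathbf x_\pm|\lesssim1$ and $-2\langle\mathbf x_\pm,\gamma(s)\rangle=\psi(s)\mp\alpha(s)+\textup{const}$;
\item[(iii)] if $s,s',\tilde s\ge0$, $s'-s\in\Z$ and $|\tilde s-s|\le1$, then
\[
|\psi(s')-\psi(s)|+|\langle\gamma'(\tilde s),\gamma(s')-\gamma(s)\rangle|\lesssim|\gamma(s')-\gamma(s)|^2 .
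\]
\end{description}
\end{prop}

\begin{proof}
The curve will wind once around a circle on each interval $[m,m+1]$. We attach two labels to each turn, to keep distinct turns apart.

\emph{Step 1: a label that separates all turns.} Let $\delta_0=\eps_0$ and $\delta_m=\max(\eps_m,\delta_{m-1}/2)$. These are powers of two, with $\eps_m\le\delta_m$ and $\delta_{m+1}/\delta_m\in\{1,1/2\}$. Put $p_m=(\cos2\pi\sigma_m,\sin2\pi\sigma_m,\delta_m)$, so that $|p_{m+1}-p_m|\lesssim\delta_m$.

Let $k<m$. If $\delta_k>\delta_m$, then $|p_k-p_m|\ge\delta_k/2$. If $\delta_k=\delta_m$, then $\delta_{m-1}=\delta_m$, which forces $\eps_m=\delta_m$. Hence $\eps_k=\dots=\eps_m=\delta_k$, and admissibility gives $\delta_k\le\sigma_m-\sigma_k\le1/4$. In both cases $|p_k-p_m|\gtrsim\delta_k$.

Assouad's theorem \cite{Ass}, applied to $\R^3$ with exponent $1/2$, gives an integer $N$ and a map $\Theta:\R^3\to\R^N$ such that $|\Theta(p)-\Theta(p')|^2\asymp|p-p'|$ for all $p,p'$. The points $a_m=\Theta(p_m)$ are bounded and satisfy
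\begin{equation}\label{eq:a}
|a_{m+1}-a_m|^2\lesssim\delta_m,\qquad
|a_k-a_m|^2\gtrsim\delta_k+\delta_m+\dist(\sigma_k-\sigma_m,\Z)\quad(k\ne m).
\end{equation}

\emph{Step 2: a label that locates the drops.} Let $\nu_m$ be $m$ minus the drop nearest to $m$, taking the earlier drop in case of a tie. Put $b_m=2^{-|2\nu_m+1/2|}$. Distinct values of $\nu_m$ give distinct half-integer exponents. Therefore
\begin{equation}\label{eq:b}
b_{m+1}\asymp b_m\asymp4^{-|\nu_m|},\qquad|b_k-b_m|\ge\tfrac12\max(b_k,b_m)\quad\text{if }\nu_k\ne\nu_m .
\end{equation}
Put $A_m=(a_m,b_m)$. Fix $k\ne m$ and let $\Delta=|A_{k+1}-A_{m+1}|$. By \eqref{eq:a},
\begin{equation}\label{eq:Delta}
\Delta^2\gtrsim\delta_k+\delta_m+\dist(\sigma_k-\sigma_m,\Z).
\end{equation}
We claim that, for each of the sequences $g=a$ and $g=b$,
\begin{equation}\label{eq:product}
|g_{m+i+1}-g_{m+i}|\cdot|g_{k+i'}-g_{m+i'}|\lesssim\Delta^2
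\qquad(-1\le i\le2,\ m+i\ge0,\ 0\le i'\le2).
\end{equation}
For $g=a$, both factors are $\lesssim\Delta$, by \eqref{eq:a}, \eqref{eq:Delta} and the triangle inequality. For $g=b$, both factors are $\lesssim b_{m+1}+b_{k+1}$. This is $\lesssim\Delta$ if $\nu_{m+1}\ne\nu_{k+1}$.

Suppose then that $\nu_{m+1}=\nu_{k+1}$, so that $b_{m+1}=b_{k+1}$. The second factor vanishes unless the nearest drop changes within $\{m,m+1,m+2\}$ or within $\{k,k+1,k+2\}$. In the first case, $m$ is within distance $3$ of the midpoint of two consecutive drops $m'$ and $m'+l$. Then $b_{m+1}\lesssim2^{-l}$, and \eqref{eq:spacing} gives
\[
\Delta^2\gtrsim\delta_m\gtrsim2^{-l/2}\delta_{m'}\ge2^{-l/2}/(l+1)\gtrsim b_{m+1}^2 .
\]
The second case is the same with $k$ in place of $m$. This proves \eqref{eq:product}.

\emph{Step 3: interpolation.} Define $A(m+\theta)=A_m+\chi(\theta)(A_{m+1}-A_m)$ for $\theta\in[0,1]$, and
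\[
y(s)=\big(\cos2\pi s,\ \sin2\pi s,\ \alpha(s),\ -\alpha(s),\ -\psi(s),\ A(s),\ A(s+\tfrac12)\big)\in\R^{d_0}.
\]
This curve is smooth, and $|y|,|y'|,|y''|\lesssim1$. Let $s=m+\theta$ and $s'=k+\theta$, with $k\ne m$ and $\theta\in[0,1)$. If $\theta\ge1/2$, then $A(s')-A(s)=A_{k+1}-A_{m+1}$. If $\theta<1/2$, the same is true of $A(s'+\frac12)-A(s+\frac12)$. Hence $|y(s')-y(s)|\ge\Delta$.

We next show that
\begin{equation}\label{eq:whitney}
|\psi(s')-\psi(s)|\lesssim|y(s')-y(s)|^2 .
\end{equation}
By \eqref{eq:spacing}, $m$ is a drop exactly when $\nu_{m+1}=1$. So if $\iota_m\ne\iota_k$, then $\Delta\gtrsim1$ by \eqref{eq:b}, and \eqref{eq:whitney} holds because $\psi$ is bounded. If $\iota_m=\iota_k$, put $r=\psi(s')-\psi(s)$. Then $\dist(r,\Z)\lesssim\Delta^2$ by \eqref{eq:psi} and \eqref{eq:Delta}. Every real $r$ satisfies $|r|\le\dist(r,\Z)+2r^2$, and here $|r|\le|y(s')-y(s)|$. This gives \eqref{eq:whitney}.

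It follows that, for $|\tilde s-s|\le1$, every coordinate $y_i$ satisfies
\begin{equation}\label{eq:coord}
|y_i'(\tilde s)|\,|y_i(s')-y_i(s)|\lesssim|y(s')-y(s)|^2 .
\end{equation}
For the four periodic coordinates the left side is zero. For $-\psi$, use \eqref{eq:whitney}. For the remaining coordinates, use \eqref{eq:product}.

\emph{Step 4: passage to the sphere.} Choose an absolute $C_1$ with $|y|\le C_1$, and put $\hat y_i=(y_i+C_1)/(4C_1)\in[0,1/2]$. Let $d=2d_0$ and
\[
\gamma=d_0^{-1/2}\Big(\hat y_i,\ \sqrt{1-\hat y_i^2}\Big)_{1\le i\le d_0}.
\]
Each coordinate of $\gamma$ is a fixed smooth function of one coordinate of $y$, and $|\gamma(s')-\gamma(s)|\asymp|y(s')-y(s)|$. So (iii) follows from \eqref{eq:whitney} and \eqref{eq:coord}. The lower bounds in (i) come from the first two coordinates of $y$, and the rest of (i) is immediate. For (ii), let $\mathbf x_\pm$ have the entry $2C_1\sqrt{d_0}$ in the two positions $\hat y_i$ that correspond to $-\psi$ and $\pm\alpha$, and zeros elsewhere.
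\end{proof}

We now define the problem. Let $K$ be the closed convex hull of the curve $\gamma$, and let $(\zeta_t)$ be i.i.d.\ uniform signs. For constants $\kappa$ and $M$ chosen below, take $n=2$, $R=b=1$, $\lambda=0$, and
\begin{equation}\label{eq:instance}
\Cc=\{1\},\qquad\C^{(1)}=MK,\qquad\C^{(2)}=M(K\times\{1\}),\qquad
\X_t=M^2\big[\,\kappa I_d\ \big|\ \mathbf x_{\zeta_t}\big]\in\R^{d\times(d+1)}_{\ge0}.
\end{equation}
Write $U^{(1)}=Mu$ and $U^{(2)}=M(v,1)$. In the variables $u,v\in K$, the search radius is $r_t=c'w_t/M$. Put
\[
\xi_t=\sum_{k\le t}w_k^t\zeta_k,\qquad\eta_t=\frac{\xi_t}{1-\Pi_{0,t}}\in[-1,1],\qquad
\mathbf g_t=-(1+\eta_t)\mathbf x_+-(1-\eta_t)\mathbf x_- .
\]
Up to a positive factor and an additive constant, $\hat f_t=f_t$ equals
\begin{equation}\label{eq:q}
q_t(u,v)=|u|^2(|v|^2+1)-2\kappa\langle u,v\rangle+\langle\mathbf g_t,u\rangle .
\end{equation}
In the same sense, $f$ equals the polynomial $q$ obtained by replacing $\eta_t$ with $0$. By Proposition \ref{prop:curve}(ii), $\langle\mathbf g_t,\gamma(s)\rangle$ equals
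\[
\psi_t(s):=\psi(s)-\eta_t\alpha(s)
\]
up to an additive constant.

\begin{prop}\label{prop:confine}
There are absolute constants $\kappa\ge3$ and $\bar r,c_0>0$ with the following property. Suppose that $r_t\le\bar r$ and $u_{t-1}=v_{t-1}=\gamma(s_{t-1})$, where $s_{t-1}\ge3/4$. Let $J=[s_{t-1}-0.01,\,s_{t-1}+0.01]$. Then both block minimizers are unique, and $u_t=v_t=\gamma(s_t)$ for some $s_t\in J$ such that:
\begin{description}
\item[(i)] if $\psi_t'\le0$ on $J$, then $s_t\ge s_{t-1}$;
\item[(ii)] if $\psi_t'<-r_t/c_0$ on $J$, then $s_t\ge s_{t-1}+c_0r_t$.
\end{description}
\end{prop}

\begin{proof}
By Proposition \ref{prop:curve}(i) and Taylor's theorem, there is an absolute $\theta_0\in(0,0.01]$ such that
\begin{equation}\label{eq:chord}
\frac{\langle\gamma(s)-u_{t-1},\gamma'(s)\rangle}{s-s_{t-1}}\gtrsim1\qquad\text{for }0<|s-s_{t-1}|\le\theta_0 .
\end{equation}
Take $\bar r$ small. Then the points $s$ with $|s-s_{t-1}|\le\theta_0$ and $|\gamma(s)-u_{t-1}|\le r_t$ form an interval $[s_-,s_+]$. The distance equals $r_t$ at both ends, and $s_+-s_{t-1}\gtrsim r_t$. Let $s_t$ minimize
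\[
\phi(s)=\kappa|\gamma(s)-u_{t-1}|^2+\psi_t(s)
\]
over this interval. Property (i) is immediate. Since $|\phi'-\psi_t'|\lesssim\kappa r_t$ on the interval, property (ii) holds with $s_t=s_+$ once $\kappa$ is fixed and $c_0$ is small.

It remains to show that $u:=\gamma(s_t)$ solves the subproblem over all of $K$, and not only along this arc. Put $z=u-u_{t-1}$. By \eqref{eq:chord} and optimality of $s_t$, there is $\mu\ge0$, with $\mu=0$ unless $|z|=r_t$, such that $\phi'(s_t)+\mu\langle z,\gamma'(s_t)\rangle=0$. Equivalently, the vector
\[
F=\mathbf g_t+(2\kappa+\mu)z=\mathbf g_t+(2\kappa+\mu)\int_{s_{t-1}}^{s_t}\gamma'(\tilde s)\,d\tilde s
\]
is orthogonal to $\gamma'(s_t)$. Together with \eqref{eq:chord}, this gives
\begin{equation}\label{eq:mult}
(2\kappa+\mu)|s_t-s_{t-1}|\lesssim|\psi_t'(s_t)|\lesssim1,\qquad|F|\lesssim1 .
\end{equation}
The constants in \eqref{eq:mult} do not depend on $\kappa$.

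Given any $s\ge0$, choose $\hat s\in s+\Z$ with $|\hat s-s_t|\le1/2$. Note that $\hat s\ge0$. By Proposition \ref{prop:curve}(i), $|\hat s-s_t|\lesssim|\gamma(s)-u|$, and hence also $|\gamma(s)-\gamma(\hat s)|\lesssim|\gamma(s)-u|$. Since $F\perp\gamma'(s_t)$, Taylor's theorem gives
\[
|\langle F,\gamma(\hat s)-u\rangle|\lesssim|\hat s-s_t|^2 .
\]
Since $\alpha$ is periodic, $\langle\mathbf g_t,\gamma(s)-\gamma(\hat s)\rangle=\psi(s)-\psi(\hat s)$. So Proposition \ref{prop:curve}(iii) and \eqref{eq:mult} give
\[
|\langle F,\gamma(s)-\gamma(\hat s)\rangle|\lesssim|\gamma(s)-\gamma(\hat s)|^2 .
\]
Adding the two bounds, we get $|\langle F,\gamma(s)-u\rangle|\le C_2|\gamma(s)-u|^2$ for all $s\ge0$, where $C_2$ is absolute and independent of $\kappa$. Set $\kappa=C_2+3$.

Consider the strictly convex function
\[
\mathcal L(u')=q_t(u',v_{t-1})+\tfrac\mu2\big(|u'-u_{t-1}|^2-r_t^2\big).
\]
Its gradient at $u$ is $F-(2\kappa-4)u$. Because $\gamma$ lies on the unit sphere, $-\langle u,\gamma(s)-u\rangle=\frac12|\gamma(s)-u|^2$. Therefore
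\[
\langle\nabla\mathcal L(u),\gamma(s)-u\rangle\ge(\kappa-2-C_2)|\gamma(s)-u|^2\ge0\qquad\text{for all }s\ge0 .
\]
This inequality passes to the closed convex hull, so $u$ is the unique minimizer of $\mathcal L$ on $K$. On the search ball we have $\mathcal L\le q_t(\cdot,v_{t-1})$, with equality at $u$. Hence $u_t=u$ is the unique solution of the first subproblem.

Finally, $q_t(u,v)=|v-\kappa u|^2+\text{const}$. Its unique minimizer over the unit ball is $v=u$, which lies in $K$ and within distance $r_t$ of $v_{t-1}$. So $v_t=u$.
\end{proof}

\subsection{Asymptotic non-stationarity}

Fix $M=c'/\bar r$, so that $r_t=\bar rw_t$. Start the algorithm at $u_0=v_0=\gamma(s_0)$ with $s_0=3/4$.

Call the points $1/4,\,3/4,\,5/4,\dots$ \emph{barriers}. Within distance $0.05$ of a barrier we have $\alpha'=0$ and $\psi'\le0$. So $\psi_t'\le0$ there, whatever the value of $\eta_t$. Steps have length at most $0.01$, so by Proposition \ref{prop:confine}(i), \emph{once $s_t$ has reached or passed a barrier, it never falls below it.} In particular $s_t\ge3/4$ for all $t$, and Proposition \ref{prop:confine} applies at every step.

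There are also absolute constants $B,c_1>0$ such that, for $m\ge1$,
\begin{equation}\label{eq:strokes}
\begin{aligned}
\eta_t\ge B\eps_m\quad&\Longrightarrow\quad\psi_t'\le-c_1\eps_m\ \text{ on }[m-0.3,\,m+0.3],\\
\eta_t\le0\quad&\Longrightarrow\quad\psi_t'\le-c_1\eps_m\ \text{ on }[m+0.2,\,m+0.8].
\end{aligned}
\end{equation}
Indeed, on $[m-0.1,m+0.1]$ we have $\psi'\le\eps_m\max\omega'$ and $\alpha'\gtrsim1$, so a large $B$ suffices there. On the rest of the first interval, and on all of the second, we have $\eta_t\alpha'\ge0$ and $\psi'\le\eps_m\max_{[0.1,0.9]}\omega'<0$. Here we use $\eps_{m-1}\ge\eps_m$.

Next we group the times according to the size of the weights. \emph{Stage $j$} is the set of $t$ with $4^{-j-1}<w_t\le4^{-j}$. It is a finite, possibly empty, interval, because $w_t\downarrow0$. Let $L=\max(1,1/(c_0\bar r))$. From the start of each stage, cut off consecutive \emph{epochs} of weight in $[L,L+1]$ for as long as possible. Group the epochs into \emph{trials} of four, and let $T_j$ be the number of complete trials in stage $j$. The stage has weight at most $4(L+1)(T_j+1)$, so
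\begin{equation}\label{eq:trials}
\sum_tw_t^{3/2}=\infty\quad\Longrightarrow\quad\sum_j2^{-j}T_j=\infty .
\end{equation}
A trial in stage $j$ is \emph{successful} if $\eta_t\ge B2^{-j}$ throughout its second epoch and $\eta_t\le0$ throughout its fourth. These definitions do not involve the admissible sequence, which is still to be chosen.

\begin{prop}\label{prop:trials}
There is $p>0$ such that the following holds for all large $j$ with $T_j\ge2^{j/2}$. The probability that stage $j$ has fewer than $pT_j/4$ successful trials is at most $16(2j+1)p^{-2}2^{-j/2}$.
\end{prop}

\begin{proof}
Put $\eps=2^{-j}$. Consider a trial that begins at time $s+1$ and is not among the first $j$ trials of its stage. Let $\tilde\xi$ be the part of the sum $\xi_s=\sum_kw_k^s\zeta_k$ that comes from the $j$ preceding trials. Then $|\xi_s-\tilde\xi|\le e^{-4Lj}\le\eps$. Also $\E\tilde\xi^2\le\eps^2$, since the coefficients of $\tilde\xi$ are at most $\eps^2$ and sum to at most $1$. For $t$ in the trial,
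\[
\xi_t=\Pi_{s,t}(\xi_s+Z_t),\qquad Z_t=\sum_{s<k\le t}\frac{w_k\zeta_k}{\Pi_{s,k}},\qquad\Pi_{s,t}\ge c_2:=e^{-8(L+1)} .
\]
The summands of $Z$ are independent, centered, and bounded by $\eps^2/c_2$. The increment of $Z$ over one epoch has variance between $L\eps^2/4$ and $(L+1)\eps^2/c_2^2$.

Fix $Q\ge\max(2,B/c_2)$ with $Q^2\ge2(L+1)/c_2^2$. Call the trial \emph{good} if the following five independent events occur:
\begin{enumerate}
\item $|\tilde\xi|\le Q\eps$;
\item the increment of $Z$ over the first epoch lies in $[4Q\eps,5Q\eps]$;
\item during the second epoch, $Z$ stays within $Q\eps$ of its value at the end of the first;
\item the increment of $Z$ over the third epoch is at most $-9Q\eps$;
\item during the fourth epoch, $Z$ stays within $Q\eps$ of its value at the end of the third.
\end{enumerate}
Events (1), (3) and (5) each have probability at least $1/2$, by the inequalities of Chebyshev and Kolmogorov. By the Berry--Esseen theorem, the probabilities of (2) and (4) are within $O(\eps)$ of Gaussian probabilities that are bounded away from zero. So, for large $j$, the trial is good with probability at least some fixed $p>0$.

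In a good trial, $|\xi_s|\le2Q\eps$. Hence $\xi_s+Z_t\in[Q\eps,8Q\eps]$ in the second epoch, where therefore $\eta_t\ge\xi_t\ge c_2Q\eps\ge B\eps$. In the fourth epoch, $\xi_s+Z_t\le0$. Thus good trials are successful.

Whether a trial is good depends only on the signs in that trial and the $j$ preceding ones. So the number of good trials has variance at most $(2j+1)T_j$. Its mean is at least $p(T_j-j)\ge pT_j/2$ for large $j$. Chebyshev's inequality finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:ratchet}}]
Choose $j_0\ge2$ so large that Proposition \ref{prop:trials} applies for $j\ge j_0$, its bounds sum over $j\ge j_0$ to at most $\delta$, and $\bar r4^{-j}/c_0<c_12^{-j}$ for $j\ge j_0$. Put
\[
N_j=\min\big(2^{j-2},\lfloor pT_j/4\rfloor\big)\quad\text{if }j\ge j_0\text{ and }T_j\ge2^{j/2},\qquad N_j=0\quad\text{otherwise}.
\]
Then $\sum_j2^{-j}N_j=\infty$. Indeed, omitting the other indices and rounding remove only a finite amount from the series $\frac p4\sum_j2^{-j}T_j$, which diverges by \eqref{eq:trials}. Capping its terms at $1/4$ preserves divergence.

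List each number $2^{-j}$ exactly $N_j$ times, in non-increasing order. This gives an admissible sequence $(\eps_m)$. Consider the corresponding problem \eqref{eq:instance}. It satisfies (A2) and property (a) of Theorem \ref{thm:sharp}.

Suppose that $\eps_m=2^{-j}$, and that $s_t\ge m-1/4$ at the start of a successful trial in stage $j$. We claim that $s_t\ge m+3/4$ at its end. This is trivial for $m=0$, so let $m\ge1$. During the second epoch, \eqref{eq:strokes} and Proposition \ref{prop:confine}(ii) show that $s_t$ increases by at least $c_0\bar rw_t$ per step until it reaches the barrier $m+1/4$. It does reach it, because $c_0\bar rL\ge1$. In the same way, it reaches the barrier $m+3/4$ by the end of the fourth epoch. This proves the claim.

With probability at least $1-\delta$, every stage $j$ has at least $N_j$ successful trials. On this event, the claim and induction give $s_t\ge\sum_{i\le j}N_i-1/4$ at the end of stage $j$. Hence $s_t\to\infty$.

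Since steps have length at most $0.01$, for every drop $m$ there is then a time $t$ with $s_t\in[m+0.2,m+0.3]$. At such a time, $\psi'(s_t)\le-1$. By \eqref{eq:q}, for $\theta>0$,
\[
\big\langle\nabla_uq(u_t,v_t),\,\gamma(s_t+\theta)-u_t\big\rangle
=(\kappa-2)|\gamma(s_t+\theta)-u_t|^2+\psi(s_t+\theta)-\psi(s_t)\le-\theta+C\theta^2 .
\]
Fixing a small $\theta$, we obtain $G(f,\D_t)\ge c>0$ for infinitely many $t$. The function $G(f,\cdot)$ is continuous and $\Cd$ is compact, so some limit point of $(\D_t)$ is not stationary.
\end{proof}

\begin{remark}
The one-point code set in \eqref{eq:instance} is only a convenience. The square-root coordinates of $\gamma$ give $\langle u,v\rangle\ge3/4$ on $K\times K$. So the optimal unconstrained code is at least $3\kappa/8>1$. Taking $\Cc=[0,1]$ therefore changes neither the iterates nor $f$ near $\Cd$.
\end{remark}

\subsection{Proof of the main results}

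\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
In all three cases $w_t\to0$, and in case (i) also $\sum w_t^2<\infty$. By Lemma \ref{lem:lln}, almost every data sequence satisfies hypothesis (a) of Lemma \ref{lem:path} in case (i), and hypothesis (b) in cases (ii) and (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sharp}}]
Apart from the use of Lemma \ref{lem:ratchet} at the end, all examples are scalar: $n=I_1=R=b=1$, $\lambda=0$ and $\Cc=\{1\}$. Then $\D_t$ is the feasible point nearest to the weighted mean $\bar x_t=\sum_kw_k^t\X_k/(1-\Pi_{0,t})$, and property (a) is clear.

If $W:=c'\sum w_t<\infty$, take $\X_t\equiv0$, $\C^{(1)}=[0,W+1]$ and $\D_0=W+1$. Then $\D_t\ge1$ for all $t$, while the only stationary point is $0$.

In the other scalar examples, $\C^{(1)}=[0,1]$ and $\X_t\in\{0,1\}$ has mean $1/2$. The only stationary point is then $1/2$. Call $(s,s']$ a \emph{run} if $\X_t=1$ throughout it. We claim that
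\begin{equation}\label{eq:runs}
\D_t\to\tfrac12\quad\Longrightarrow\quad\sum_{s+1<t\le s'}w_t\to0\ \text{ along all runs with }s\to\infty .
\end{equation}
To see this, let $\eps<1/4$, and suppose that $|\D_t-1/2|\le\eps$ for all $t\ge s$. During a run, $\bar x_t-\bar x_{t-1}\ge w_t(1-\bar x_{t-1})\ge0$. The times in the run with $\bar x_t<1/2-\eps$ form an interval on which $\D_t=\D_{t-1}-c'w_t$, so they have weight at most $2\eps/c'$. The same bound holds for the times with $\bar x_t>1/2+\eps$. At each of the remaining times except the first, $\bar x_t$ increases by at least $w_t/4$. So the run has weight at most $w_{s+1}+(8+4/c')\eps$, which proves \eqref{eq:runs}.

\emph{Case (ii).} Choose $t_j\ge2^j$ with $w_{t_j}\log t_j\ge c>0$, and let the $\X_t$ be independent fair bits. Put $l_j=\lfloor\frac12\log_2t_j\rfloor$. Splitting $(t_j/2,t_j]$ into blocks of length $l_j$, we see that it contains no run of that length with probability at most $\exp(-t_j^{-1/2}\lfloor t_j/(2l_j)\rfloor)$. This is summable over large $j$. So almost surely such a run exists for all large $j$. Since $\liminf_j(l_j-1)w_{t_j}>0$, \eqref{eq:runs} shows that $\D_t\not\to1/2$.

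\emph{Case (iii).} Choose $(t_j)_{j\ge1}$ with $t_jw_{t_j}\ge4^j$ and $t_{j+1}\ge2t_j$. Put $l_j=\lceil1/w_{t_j}\rceil+1\le3/w_{t_j}$. Let $\tau$ have the law that assigns mass $1/t_j$ to $l_j$ for each $j$, and the remaining mass to $1$. Then $\mathbb P(\tau=1)\ge2/3$ and $\E\tau\le1+3\sum_j4^{-j}=2$.

Form the data from blocks whose lengths are independent copies of $\tau$, filling each block with one independent fair bit. The current bit and the remaining block length form an irreducible, aperiodic, positive recurrent Markov chain. Start it in its stationary distribution, which changes only the law of the first block. Then (A1e) holds for the sequence of bits.

Consider the event that some block with index in $(t_j/8,t_j/4]$ has length $l_j$ and bit $1$. These events are independent, and their probabilities are bounded away from zero for large $j$. So infinitely many occur almost surely. By the strong law of large numbers, for large $j$ all blocks with index at most $t_j/4$ end before time $t_j$. Since $(l_j-1)w_{t_j}\ge1$, \eqref{eq:runs} again shows that $\D_t\not\to1/2$.

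\emph{Case (i).} If $w_t\not\to0$, use the example from case (ii). Otherwise, apply Lemma \ref{lem:ratchet}.
\end{proof}

\appendix

\section{Markov chains on general state spaces}\label{app:general}

The next result covers, in particular, bounded i.i.d.\ data with an arbitrary distribution. Here $f=\int\ell(\varphi(y),\cdot)\,d\pi(y)$ and $f_t=\sum_kw_k^t\ell(\X_k,\cdot)$.

\begin{theorem}
Let $(Y_t)$ be a Markov chain on a measurable space, with kernel $P$ and stationary law $\pi$, such that $\sup_y\|P^k(y,\cdot)-\pi\|_{TV}\to0$. Let $\varphi$ be bounded and measurable, and let the minimizers at time $t$ be chosen as measurable functions of $Y_1,\dots,Y_t$. Assume \textup{(A2)}, $\sum w_t=\infty$ and $\sum w_t^{3/2}<\infty$. Then, almost surely, $f(\D_t)$, $f_t(\D_t)$ and $\hat f_t(\D_t)$ converge to a common limit, and every limit point of $(\D_t)$ at which $f$ is differentiable is stationary.
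\end{theorem}

\begin{proof}
The convergence to $\pi$ is uniformly geometric \cite[Thm.~16.0.2]{MT}. Let $\mathcal B$ be a closed ball containing $\Cd$ in its interior. For $\D\in\mathcal B$, put $g_\D=\ell(\varphi(\cdot),\D)-f(\D)$ and $\hat g_\D=\sum_{k\ge0}P^kg_\D$. Then $g_\D=\hat g_\D-P\hat g_\D$, and $\hat g_\D(y)$ is bounded and Lipschitz in $\D$, uniformly in $y$. Put $\Delta_{k+1}(\D)=\hat g_\D(Y_{k+1})-P\hat g_\D(Y_k)$. By Lemma \ref{lem:poisson} and Proposition \ref{prop:rho}, uniformly on $\mathcal B$,
\[
f_t(\D)-f(\D)=Z_t(\D)+O(\rho_t),\qquad Z_t(\D)=\sum_{k\le t}w_k^t\Delta_{k+1}(\D).
\]
By the Azuma--Hoeffding inequality, $Z_t(\D)$ has sub-Gaussian norm at most $C\rho_t$, and $Z_t(\D)-Z_t(\D')$ has sub-Gaussian norm at most $C\rho_t|\D-\D'|$. Dudley's inequality \cite[Thm.~8.1.3]{Ver} then bounds the expected oscillation of $Z_t$ by $C\rho_t\int_0^\infty\sqrt{\log\mathcal N(\mathcal B,r)}\,dr$, where $\mathcal N$ is the covering number. The integral is finite. Hence $\tilde e_t:=\sup_{\mathcal B}|f_t-f|$ satisfies $\E\tilde e_t\le C\rho_t$. Almost surely, therefore, $\sum w_t\tilde e_{t-1}<\infty$. Since $|\tilde e_t-\tilde e_{t-1}|\le Cw_t$, Lemma \ref{lem:window} gives $\tilde e_t\to0$.

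Inequality \eqref{eq:sweep} and the bound $|E_t-E_{t-1}|\le Cw_t$ use only the boundedness of the data. From \eqref{eq:sweep},
\[
\hat f_t(\D_t)-\hat f_{t-1}(\D_{t-1})\le-w_tE_{t-1}+Cw_t^2+w_t\tilde e_{t-1}+w_tg_{\D_{t-1}}(Y_t).
\]
The last term equals
\[
w_t\Delta_{t+1}(\D_{t-1})+\big[w_t\hat g_{\D_{t-1}}(Y_t)-w_{t+1}\hat g_{\D_t}(Y_{t+1})\big]+O(w_t^2+w_t-w_{t+1}).
\]
Summing over $t$ gives an $L^2$-bounded martingale, a convergent telescoping series, and an absolutely convergent series. Since $\hat f_t\ge0$, it follows that almost surely $\hat f_t(\D_t)$ converges and $\sum w_tE_{t-1}<\infty$. By Lemma \ref{lem:window}, $E_t\to0$. So the three losses have a common limit.

Suppose that $\D_t\to\D$ along a subsequence. Along a further subsequence, the coefficients of $\hat f_t$ converge to those of a polynomial $\hat f$. Then $\hat f\ge f$ on $\mathcal B$, $\hat f(\D)=f(\D)$, and $G(\hat f,\D)=0$. If $f$ is differentiable at $\D$, then $\nabla f(\D)=\nabla\hat f(\D)$, so $\D$ is stationary.
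\end{proof}

\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}\label{lem:window}
Assume $w_t\to0$ and $\sum w_t=\infty$. Let $x_t\ge0$ satisfy $|x_t-x_{t-1}|\le Cw_t$ and $x_t\not\to0$. Then there are $\eps>0$ and arbitrarily large $s<s'$ such that $(s,s']$ has weight at least $\eps/(2C)$ and $x_t\ge\eps$ for $s\le t\le s'$.
\end{lemma}

\begin{proof}
Choose $\eps>0$ with $2\eps<\limsup x_t$. Take any $s$ with $x_s\ge2\eps$ and $w_s\le\eps/(2C)$. Let $s'$ be the first time at which $(s,s']$ has weight at least $\eps/(2C)$. This weight is at most $\eps/C$, so $x_t\ge\eps$ on $[s,s']$.
\end{proof}

\begin{lemma}\label{lem:sard}
Under \textup{(A2s)}, the set $f(\St)$ is finite.
\end{lemma}

\begin{proof}
We use two facts from \cite[Ch.~2]{BCR}. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Every semialgebraic set is a finite union of connected smooth submanifolds.

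By the first fact, the set of pairs $(\D,\mathbf H)$ satisfying \eqref{eq:S} is semialgebraic. Split it according to the signs of the entries of $\mathbf H$, and then into finitely many connected smooth manifolds. On each piece, the $\ell_1$-penalty agrees with a linear function. Since $f(\D)=\Phi(\D,\mathbf H)$ for these pairs, it suffices to show that $\Phi$ is constant on each piece.

Let $(\D(s),\mathbf H(s))$, $|s|<1$, be a smooth curve in one piece. By \eqref{eq:S}, the smooth functions
\[
s\mapsto\Phi(\D(0),\mathbf H(s))\qquad\text{and}\qquad s\mapsto\langle\nabla_\D\Phi(\D(0),\mathbf H(0)),\D(s)\rangle
\]
are both minimized at $s=0$, so their derivatives vanish there. The sum of these derivatives is the derivative of $\Phi(\D(s),\mathbf H(s))$ at $0$. Hence $\Phi$ has zero differential on the piece.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $(Y_k)$ be a Markov chain with kernel $P$, and let $g=\hat g-P\hat g$ with $\hat g$ bounded. Then $\Delta_{k+1}=\hat g(Y_{k+1})-P\hat g(Y_k)$ are martingale differences bounded by $2\|\hat g\|_\infty$. For numbers $x_{s+1},\dots,x_t\ge0$, and with $x_s=0$,
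\[
\Big|\sum_{s<k\le t}x_kg(Y_k)-\sum_{s<k\le t}x_k\Delta_{k+1}\Big|\le2\|\hat g\|_\infty\sum_{s<k\le t}(x_k-x_{k-1})^+ .
\]
\end{lemma}

\begin{proof}
The first claim is the Markov property. We have $g(Y_k)-\Delta_{k+1}=\hat g(Y_k)-\hat g(Y_{k+1})$. Setting $x_{t+1}=0$, the difference of the two sums is $\sum_{k=s+1}^{t+1}(x_k-x_{k-1})\hat g(Y_k)$. The increments $x_k-x_{k-1}$ sum to zero, so their absolute values sum to twice their positive parts. The last increment is not positive.
\end{proof}

\end{document}
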